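# A SHARP INTEGRAL TEST FOR STOCHASTIC APPROXIMATIONS WITH DISCONTINUOUS DYNAMICS, REGULAR STEPS, AND STATIONARY β-MIXING NOISE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION and ABSTRACT

Consider the recursion

$$X_{n+1}=X_n+a_nY_n,\qquad X_n\in R^r,\quad n\ge1. \tag{1.1}$$

Typically $Y_n=h(X_n,\xi_n)$, where $h$ is discontinuous and $\{\xi_n\}$ is correlated. Kushner [1, Theorem 1] used a Liapunov function for the mean dynamics to prove that $\{X_n\}$ is bounded and approaches an invariant set w.p.1. His theorem requires $\sum a_n^2<\infty$, a square summable bound on a series of conditional expectations of the noise, and a bound on the $x$-gradient of that series.

The general theory [2–4] reduces the convergence of bounded paths to an averaging property, which must then be checked. Discontinuous $h$ is treated in [5] for geometrically ergodic Markov noise, with restarts to enforce boundedness and steps $n^{-\gamma}$, $\gamma>1/2$. For Lipschitz $h$ with a scaling limit at infinity, [6] allows every $\gamma\in(0,1)$ under a condition stronger than geometric ergodicity, and [7] obtains boundedness from a law of large numbers. Non-Markov noise is treated in [8], with square summable steps and a Liapunov inequality for each value of the noise, and in [9] for particular additive models. Sharp relations between steps and moments are known for independent [10] and martingale difference [11] noise.

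We find the exact relation between the steps, the memory of the noise, and its tails. Define

$$\Phi(t)=\max\big(1,\ \sup\{na_n:\ ta_n\ge1\}\big),\qquad t\ge0. \tag{1.2}$$

Let $\{\xi_n\}$ be stationary, with mixing coefficients at most $\rho(k)$, where $1=\rho(0)\ge\rho(1)\ge\cdots\to0$. Let $|h(x,\xi)|\le\ell(x)M(\xi)$ with $\ell$ Lipschitz. Let $Q\ge1$ be nonincreasing, right continuous and integrable on $(0,1)$, with $P\{M(\xi_0)>Q(v)\}\le v$. Put $D(v)=\#\{k\ge0:\rho(k)>v\}$ and $R=DQ$. The test is

$$\int_0^1Q(v)\,\Phi(R(v))\,dv<\infty. \tag{1.3}$$

Suppose that $a_n\downarrow0$, $\sum a_n=\infty$, and $\Phi(2t)/\Phi(t)$ is bounded. We prove the following.

* **Sufficiency (Theorems 1 and 2).** Let the noise be β-mixing, and assume (1.3) and a Liapunov inequality in the mean which is uniform at infinity, namely (2.2) below. Then $\{X_n\}$ is bounded and approaches an invariant set of the mean dynamics w.p.1. No continuity of $h$ or of its conditional expectations is required. The mean dynamics are a differential inclusion, which is the usual ODE if each fixed $x$ is w.p.1 a continuity point of $h(\cdot,\xi_0)$.
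* **Necessity (Theorem 3).** Let $na_n$ also be nondecreasing. For every pair $(\rho,Q)$ violating (1.3), some system satisfies all the other hypotheses and is unbounded w.p.1.

Some special cases are listed below.

| $a_n$ | Noise | Form of (1.3) |
|---|---|---|
| $O(1/n)$ | any $\rho$ and $Q$ as above | always holds |
| $n^{-\gamma}$, $0<\gamma\le1$ | $\rho(k)=(1+k)^{-\theta}$, $Q(v)=v^{-1/\nu}$ | $\gamma>(1+\theta/\nu)/(1+\theta)$ |
| $n^{-\gamma}$, $0<\gamma<1$ | $Q$ bounded | $\sum k^{1/\gamma-2}\rho(k)<\infty$ |
| $(\log n)^s/n$ for large $n$, $s>0$ | $Q$ bounded | $\sum k^{-1}(\log k)^{s-1}\rho(k)<\infty$ |

Our results do not contain all of [1, Theorem 1]. The Liapunov condition corresponds to the prototype case of [1], in which the inward drift is comparable to the size of $h$, whereas [1] also admits weaker drifts and nonmonotone steps. We do not claim the additional conclusion of [1] for Liapunov functions which decrease everywhere. Necessity refers to the class of noises described by $(\rho,Q)$, not to each member of it.

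Several ingredients are borrowed. Proving recurrence first and then excluding late excursions is the plan of [1]. Bounding a discontinuous $h$ by its local oscillation is in the spirit of [5, 12], and set valued mean fields appear in [4, 13, 14]. For $a_n=n^{-\gamma}$, the integral (1.3) is the one in Rio's Marcinkiewicz–Zygmund law [15]; see [16] for bounded sequences. The blocking estimate in Section 3 follows Rio's method [17, Chapter 6]. We connect it to (1.1) through a moment of Loynes' workload [18], in Lemma 1, and through a recurrence argument which uses no mixing rate.

Section 2 contains the general theorem and Section 3 the test. Sections 4 and 5 treat compact convex constraints and a class of state dependent noises. Section 6 gives two examples.

## 2. w.p.1 BOUNDEDNESS AND CONVERGENCE FOR (1.1)

**Assumptions.** The letter $K$ denotes a constant which may change between occurrences. A prime denotes transpose, $V_x$ is a gradient, and $B(x,\delta)$ is an open ball. Put $t_n=\sum_{j<n}a_j$. Suprema of Borel functions over Borel sets are universally measurable, and we use Borel versions of them.

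Let $\beta(k)$ be the total variation distance (supremum over events) between the joint law of $(\{\xi_j\}_{j\le0},\{\xi_j\}_{j\ge k})$ and the product of its marginals. The strong mixing coefficient $\alpha(k)\le\beta(k)$ is obtained by using only product events.

**A1.** *The $a_n$ are positive and nonincreasing, $a_n\to0$, $\sum a_n=\infty$, and $\Phi(2t)\le K\Phi(t)$.*

It follows that, for some $\kappa\ge1$,

$$\Phi(t)\le K(t/s)^\kappa\,\Phi(s),\qquad t\ge s>0. \tag{2.1}$$

Since $na_n\le\Phi(1/a_n)$, we also have $a_n\le Kn^{-1/(1+\kappa)}$.

**A2.** *The sequence $\{\xi_n,\ -\infty<n<\infty\}$ is stationary and ergodic, with values in a Polish space. There is a filtration $\{\mathcal F_n\}$ such that $X_n$, $Y_{n-1}$ and $\{\xi_j\}_{j<n}$ are $\mathcal F_n$-measurable. Given $\{\xi_j\}_{j<n}$, $\mathcal F_n$ is independent of $\{\xi_j\}_{j\ge n}$. Also*

$$|Y_n|\le\ell(X_n)M_n,$$

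*where $\ell\ge1$, $|\ell(x)-\ell(y)|\le|x-y|$, $M_n=M(\xi_n)\ge1$ and $EM_0<\infty$.*

Write $E_n$ for conditioning on $\mathcal F_n$. Let $B$ be an open ball, $p\in R^r$ and $c$ real. A *bracket for $(B,p,c)$, with constants $(m,C)$,* is an inequality

$$p'Y_n\le f_n+Z_n+(U_n-U_{n+1})/a_n\quad\text{on }\{X_{n-m},\dots,X_n\in B\},\qquad n>m,$$

in which

* $f_n=f(\xi_{n-m},\dots,\xi_n)$, with $-C\le f_n\le CM_n$ and $Ef_0\le c$;
* $Z_n$ is $\mathcal F_{n+1}$-measurable, $|Z_n|\le C$ and $E_{n-m}Z_n\le0$;
* $|U_n|\le Ca_n$.

The term $f_n$ carries the long memory. The other two terms need not be stationary, and are often zero.

**A3.** *$H(x)$ is a nonempty compact convex set, and $H$ has closed graph and at most linear growth. For all $x$, $p$ and $c>\max_{v\in H(x)}p'v$, there is a bracket for $(B,p,c)$ on some ball $B\ni x$.*

**A4.** *(a) $V\ge0$ is continuously differentiable, $V(x)\to\infty$ as $|x|\to\infty$, and $\ell(x)|V_x(x)|\le K$. If $|y-x|\le s\ell(x)$, then $\ell(x)|V_x(y)-V_x(x)|\le\omega(s)$, where $\omega(s)\to0$ as $s\to0$.*

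*(b) There are $\lambda_0$, $\varepsilon_0>0$, $\delta>0$, $m$ and $C$ such that, whenever $V(x)>\lambda_0$, there is a bracket with constants $(m,C)$ for $(B(x,\delta\ell(x)),V_x(x),-\varepsilon_0)$.*

**A5.** *Either $\beta(k)\to0$, or only finitely many functions $f$ occur in* (A4b).

For $c>Ef_0$, define the workload

$$\Omega_n(f,c)=\sup_{k\ge n}\sum_{j=n}^{k-1}(f_j-c).$$

It is nonnegative, and finite w.p.1 by the ergodic theorem.

**A6.** *$E\Phi(\Omega_1(f,c))<\infty$ for all $c>Ef_0$, when $f=M$ and when $f$ occurs in* (A3) *or* (A4).

**Remarks.** (i) If $na_n$ is bounded, then (A6) is automatic. Section 3 derives it from (1.3). Typical choices in (A4a) are $\ell=1$, $V=(1+|x|^2)^{1/2}$, and $\ell=1+|x|$, $V=\log(1+|x|^2)$.

(ii) Let $X_1$ be fixed and $Y_n=h(X_n,\xi_n)$, where $h$ is any Borel function with $|h(x,\xi)|\le\ell(x)M(\xi)$. The function

$$\sigma(x,p)=\lim_{\delta\downarrow0}E\sup_{|y-x|<\delta}p'h(y,\xi_0)$$

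is sublinear in $p$ and upper semicontinuous in $x$. It is therefore the support function of a set $H(x)$ with the properties in (A3). For the brackets, take $m=0$, $Z=U=0$ and $f=\max(\sup_{y\in B}p'h(y,\cdot),-b)$ with $b$ large. Thus (A3) always holds in this case.

The same choice gives (A4b) if (A4a) holds and

$$E\sup_{|y-x|<\delta\ell(x)}V_x'(x)h(y,\xi_0)\le-2\varepsilon_0\qquad\text{for }V(x)>\lambda_0. \tag{2.2}$$

Indeed, truncation at $-b$ raises the mean by at most $KE[M_0;KM_0>b]$, uniformly in $x$. If $h(\cdot,\xi_0)$ is w.p.1 continuous at $x$, then $H(x)$ is the single point $\bar h(x)=Eh(x,\xi_0)$.

(iii) The perturbation used in [1] also gives brackets, without stationarity. Let $Y_n=h(X_n,\psi_n)$, with $\psi_n$ $\mathcal F_{n+1}$-measurable and $|h|\le K\ell$. Suppose that the functions $E_nh(\cdot,\psi_n)$ have a nonrandom modulus of continuity, independent of $n$, on each compact set. Suppose also that $\bar h$ is continuous and that

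$$U_n=\sum_{j\ge n}a_jp'E_n[h(x,\psi_j)-\bar h(x)]$$

converges, with partial sums bounded by $K(x,p)a_n$. Then (A3) holds with $H=\{\bar h\}$ and a trivial sequence $\{\xi_n\}$. Take $m=0$, $f=c$, and

$$Z_n=I\{X_n\in B\}\,p'(Y_n-E_nY_n)+(U_{n+1}-E_nU_{n+1})/a_n.$$

**Theorem 1.** *Assume* (A1)–(A6). *Then, w.p.1, $\limsup V(X_n)\le\lambda_0$, so $\{X_n\}$ is bounded. Its set $\mathcal L$ of limit points is invariant for*

$$\dot x\in H(x), \tag{2.3}$$

*in the sense that each point of $\mathcal L$ lies on a solution which stays in $\mathcal L$ for $-\infty<t<\infty$. Moreover, $\mathcal L$ is internally chain transitive in the sense of* [4].

The proof uses two lemmas. Say that $\{u_n\}$ has *upper mean at most $c$* if, w.p.1, for every $\varepsilon>0$,

$$\lim_{n\to\infty}\ \sup_{k\ge n}\sum_{j=n}^{k-1}a_j(u_j-c-\varepsilon)=0.$$

Such bounds add when sequences are added.

**Lemma 1.** *Assume* (A1). *Let $\{f_n\}$ be stationary, ergodic, integrable and bounded below, with $E\Phi(\Omega_1(f,c))<\infty$ for all $c>Ef_0$. Then $\{f_n\}$ has upper mean at most $Ef_0$.*

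**Proof.** By adding a constant, suppose that $f\ge0$. Fix $c>Ef_0$. Since $\{a_j\}$ is nonincreasing, summation by parts gives $\sum_{j=n}^{k-1}a_j(f_j-c)\le a_n\Omega_n$. It suffices to prove that $a_n\Omega_n\to0$ w.p.1.

Suppose that $a_n\Omega_n\ge\eta>0$. We have $\Omega_{j-1}\ge\Omega_j-c$. Hence $\Omega_j\ge\eta/(2a_n)$ for at least $\min(n,\eta/(2ca_n))$ indices $j\in[1,n]$. For each of them,

$$\Phi(2\Omega_j/\eta)\ge\Phi(1/a_n)\ge\max(1,na_n).$$

Consequently, for any fixed $b$ and all large such $n$,

$$\frac1n\sum_{j=1}^n\Phi(2\Omega_j/\eta)\,I\{\Omega_j>b\}\ge\min\Big(1,\frac{\eta}{2c}\Big).$$

By the ergodic theorem, the left side tends w.p.1 to $E[\Phi(2\Omega_1/\eta);\Omega_1>b]$. By (2.1), this is finite and tends to zero as $b\to\infty$. Thus $a_n\Omega_n\ge\eta$ only finitely often. Q.E.D.

**Lemma 2.** *Under* (A1), *the sequence $\{Z_n\}$ of a bracket has upper mean at most zero.*

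**Proof.** Put $\tilde Z_j=Z_j-E_{j-m}Z_j\ge Z_j$. Along each residue class modulo $m+1$, these are martingale differences with conditional range at most $2C$. Let $\theta=2\varepsilon/(C^2a_n)$. By Hoeffding's lemma, $\exp[\theta\sum a_j(\tilde Z_j-\varepsilon)]$ is a supermartingale, where the partial sums run over $j\ge n$ in one class.

The probability that some such partial sum exceeds $\eta$ is therefore at most $\exp[-2\varepsilon\eta/(C^2a_n)]$. This is summable in $n$. Apply the Borel–Cantelli lemma and add the classes. Q.E.D.

**Proof of Theorem 1.** Lemma 1 gives, w.p.1 and uniformly in $k\ge n$,

$$\sum_{j=n}^{k-1}a_jM_j\le(EM_0+1)(t_k-t_n)+o(1),\qquad n\to\infty. \tag{2.4}$$

In particular, $a_nM_n\to0$. Since $\ell(X_j)\le\ell(X_n)+|X_j-X_n|$, induction gives

$$|X_k-X_n|\le\ell(X_n)\Big[\exp\Big(\sum_{j=n}^{k-1}a_jM_j\Big)-1\Big]. \tag{2.5}$$

Let $\mathcal D$ be a countable dense subset of $\{V>\lambda_0\}$. For $y\in\mathcal D$, mark the terms of the bracket in (A4b) by a superscript $y$.

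*Step 1: averaging uniformly in the position.* For $L>m$, put

$$\Gamma_L=\sup_{y\in\mathcal D}\Big(\frac1L\sum_{j=m}^{L-1}E\big[f^y_j-Ef_j^y\mid\xi_i,\ i<0\big]\Big)^+.$$

We claim that $E\Gamma_L\to0$. For finitely many functions $f^y$, this follows from the $L^1$ ergodic theorem.

Otherwise, split $f_j^y$ according to whether $M_j\le b$. The conditional expectation of the centered bounded part is at most $2Cb$ times the total variation distance between the conditional and unconditional laws of $(\xi_{j-m},\dots,\xi_j)$. This distance does not depend on $y$, and its mean is at most $\beta(j-m+1)$. Hence

$$E\Gamma_L\le\frac{2Cb}{L}\sum_{k=1}^L\beta(k)+2C\,E[M_0;M_0>b].$$

Let $L\to\infty$ and then $b\to\infty$.

*Step 2: recurrence.* Fix $L>m$, $N>m$, $\Lambda>0$, and $\eta<\min(1/4,\delta/3)$ with $\omega(3\eta)\le1$. Put $n_k=N+kL$ and $s_k=\sum_{j=n_k}^{n_{k+1}-1}a_jM_j$. Define

$$A_k=\{V(X_N)\le\Lambda;\ \ V(X_{n_i})>\lambda_0\text{ for }i\le k;\ \ s_i\le\eta\text{ for }i<k\}\in\mathcal F_{n_k},$$

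$$\Delta_k=I_{A_k}\,I\{s_k\le\eta\}\,[V(X_{n_{k+1}})-V(X_{n_k})].$$

The partial sums of the $\Delta_k$ telescope, so they are at least $-\Lambda$.

Write $n=n_k$. On $A_k$, let $y$ be the first point of $\mathcal D$ with $|X_n-y|\le\eta\ell(y)$. It is $\mathcal F_n$-measurable. If also $s_k\le\eta$, then (2.5) gives $|X_j-y|\le3\eta\ell(y)$ and $\ell(X_j)\le2\ell(y)$ for $n\le j\le n+L$. By (A4a),

$$V(X_{j+1})-V(X_j)\le a_jV_x'(y)Y_j+2\omega(3\eta)a_jM_j,\qquad n\le j<n+L.$$

Using the bracket for $j\ge n+m$, we find that $V(X_{n+L})-V(X_n)$ is at most

$$J_k=\sum_{j=n+m}^{n+L-1}a_j(f_j^y+Z_j^y)+2Ca_n+K\sum_{j=n}^{n+m-1}a_jM_j+2\omega(3\eta)s_k.$$

Note that $|J_k|\le Ka_n\sum_{j=n}^{n+L-1}M_j$. Removing the restriction $s_k\le\eta$ from $E[J_k;A_k,\ s_k\le\eta]$ therefore costs at most $a_ne_N$, where

$$e_N=KE\Big[\sum_{j=1}^LM_j;\ \sum_{j=1}^LM_j>\eta/a_N\Big].$$

For fixed $L$ and $\eta$, $e_N\to0$ as $N\to\infty$.

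The terms $Z_j^y$ contribute at most zero to $E[J_k;A_k]$, because $j-m\ge n$. In the terms $f_j^y$, replace $a_j$ by $a_n$, at an expected cost of at most $KL(a_n-a_{n+L})$. By (A2), the expectation over $A_k$ of the resulting sum is at most $a_n[LE\Gamma_L-(L-m)\varepsilon_0P(A_k)]$. Thus

$$E\Delta_k\le La_{n_k}[\theta-\varepsilon_0P(A_k)]+KL(a_{n_k}-a_{n_{k+1}}),$$

where

$$\theta=E\Gamma_L+K(m+1)/L+K\omega(3\eta)+e_N/L.$$

Sum over $k$. Since $\sum_kLa_{n_k}=\infty$, we get $P(\bigcap_kA_k)\le\theta/\varepsilon_0$. Letting $\Lambda\to\infty$ yields

$$P\{V(X_n)>\lambda_0\text{ for all }n\ge N\}\le\theta/\varepsilon_0+P\Big\{L\sup_{j\ge N}a_jM_j>\eta\Big\}.$$

The left side is nondecreasing in $N$. Let $N\to\infty$, then $L\to\infty$ and $\eta\to0$. It follows that $V(X_n)\le\lambda_0$ infinitely often, w.p.1.

*Step 3: limit paths.* A bracket remains valid if its ball is shrunk or $c$ is increased. For each rational triple $(B,p,c)$ to which a bracket of (A3) applies, fix one such bracket. Add the brackets indexed by $\mathcal D$. Discard a null set, outside which (2.4), these countably many brackets, and the corresponding conclusions of Lemmas 1 and 2 all hold.

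Let $X(\cdot)$ and $W(\cdot)$ be piecewise linear, with values $X_n$ and $\sum_{j<n}a_jY_j$ at $t_n$. Let $n_k\to\infty$ be any sequence with $\{X_{n_k}\}$ bounded. By (2.4) and (2.5), the functions

$$X(t_{n_k}+\cdot),\qquad W(t_{n_k}+\cdot)-W(t_{n_k})$$

are uniformly bounded on each $[0,T]$. Their increments over $[s,t]\subset[0,T]$ are at most $K_T(t-s)+o(1)$. A subsequence therefore converges locally uniformly to a locally Lipschitz pair $(x(\cdot),w(\cdot))$. For (1.1), $w=x-x(0)$.

Suppose that $x(\cdot)$ lies in the ball $B$ of a chosen bracket throughout $[s,t]$. For large $k$, the bracket applies at all the corresponding indices except the first $m$. These exceptional terms contribute $o(1)$, as does the telescoping sum of the $U_j$. Lemmas 1 and 2 give $p'[w(t)-w(s)]\le c(t-s)$. Hence

$$p'\dot w(t)\le c\quad\text{for almost every }t\text{ with }x(t)\in B. \tag{2.6}$$

The rational triples show that $\dot w(t)\in H(x(t))$ almost everywhere. Using $p=V_x(y)$ in (2.6), and letting $y\to x(t)$ through $\mathcal D$, also gives

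$$\frac d{dt}V(x(t))\le-\varepsilon_0\quad\text{for almost every }t\text{ with }V(x(t))>\lambda_0. \tag{2.7}$$

*Step 4: boundedness.* Suppose that $\limsup V(X_n)>\lambda_2>\lambda_1>\lambda_0$. By Step 2, there are $n_k\to\infty$ and $n_k^*>n_k$ such that

$$V(X_{n_k})\le\lambda_1<V(X_j)\ \text{ for }n_k<j\le n_k^*,\qquad V(X_{n_k^*})>\lambda_2.$$

Take a limit path as in Step 3. Since $X_{n_k+1}-X_{n_k}\to0$, we have $V(x(0))=\lambda_1$. The increment bound shows that $\liminf(t_{n_k^*}-t_{n_k})>0$. Thus $V(x(t))\ge\lambda_1$ on an initial interval, contrary to (2.7).

*Step 5: the limit set.* The function $X(\cdot)$ is now bounded and, by (2.4), uniformly continuous. Apply Step 3 from successively earlier starting times and diagonalize. Every sequence of shifts of $X(\cdot)$, by times tending to infinity, then has a subsequence converging to a solution of (2.3) on $(-\infty,\infty)$. This solution takes its values in $\mathcal L$, which proves invariance.

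Finally, for $H$ as in (A3), Theorems 4.1 and 4.3 of [4] state that a bounded uniformly continuous path, all of whose limiting shifts are solutions, has an internally chain transitive limit set. Q.E.D.

## 3. THE INTEGRAL TEST AND ITS CONVERSE

Let $\rho$, $D$, $Q$ and $R$ be as in Section 1.

**Theorem 2.** *Assume* (A1), (A2), *$\alpha(k)\le\rho(k)$, $P\{M_0>Q(v)\}\le v$, and* (1.3). *Then* (A6) *holds. In particular, if $\beta(k)\le\rho(k)$ and $h$, $V$ satisfy the conditions of Remark* (ii), *including* (A4a) *and* (2.2), *then all the conclusions of Theorem 1 hold.*

**Proof.** We may suppose that $\Phi$ is unbounded. Let $f$ be $M$ or the function in a bracket, made nonnegative by adding a constant. The strong mixing coefficients of $\{f_n\}$ are at most $\rho((k-m)^+)$, and $f_n\le KM_n$. These changes multiply $D$ and $Q$ by bounded factors, so (2.1) preserves (1.3). We may therefore suppose that $\rho$ and $Q$ are bounds for $\{f_n\}$ itself.

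Put $\mu=Ef_0$ and $S_L=f_1+\cdots+f_L$. Since $\Omega_1$ is nonincreasing in $c$, it is enough to treat $c=\mu+2\varepsilon$ with $0<\varepsilon\le1$.

*Reduction to one block.* The variables $e_i=(S_{iL}-S_{(i-1)L}-L(\mu+\varepsilon))^+$ are stationary. Suppose that $e_1+\cdots+e_i\le i\varepsilon L$ for every $i$. Then $S_{iL}\le ciL$ for every $i$, and $f\ge0$ gives $\Omega_1\le cL$. By the maximal ergodic inequality,

$$P\{\Omega_1>cL\}\le\frac{E(S_L-L(\mu+\varepsilon))^+}{\varepsilon L}. \tag{3.1}$$

No mixing has been used so far.

*Truncation.* Let $J=2\kappa$ and $\eta=\varepsilon/(2J+2)$. For large $L$, define

$$v=\inf\{u:R(u)\le\eta L\},\qquad q=D(v),\qquad b=Q(v),\qquad\tau=\int_0^vQ(u)\,du,$$

using right limits if $v=0$. Then

$$qb\le\eta L,\qquad\rho(q)\le v,\qquad bv\le\tau,\qquad E(f_0-b)^+\le\tau.$$

Let $N=\lceil L/(2q)\rceil$, so that $Nq\le L$. Let $T_1,\dots,T_{2N}$ be the sums of $f_j\wedge b$ over consecutive blocks of length $q$. Their total mean is at most $L\mu+2\eta L$. Let $\Sigma_1$ and $\Sigma_2$ be the sums of $T_i-ET_i$ over odd and even $i$, respectively. Then

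$$E(S_L-L(\mu+\varepsilon))^+\le L\tau+\sum_{i=1}^2E(\Sigma_i-J\eta L)^+. \tag{3.2}$$

*Decoupling.* Let $0\le T\le qb$, let $A$ be bounded, and let $T^*$ be a copy of $T$ independent of $A$. Then

$$E(A+T)^+-E(A+T^*)^+=\int_0^{qb}\operatorname{Cov}\big(I\{A+t>0\},\,I\{T>t\}\big)\,dt.$$

In either $\Sigma_i$, replace the blocks by independent copies, beginning with the last. Each replacement changes the expectation in (3.2) by at most $qb\rho(q)$. The total change is at most $Nqbv\le L\tau$.

*The independent sum.* Writing $f_j\wedge b$ as an integral of indicators gives

$$\operatorname{Cov}(f_0\wedge b,f_k\wedge b)\le\int_0^b\!\!\int_0^b\min\big(\rho(k),P\{f_0>s\},P\{f_0>t\}\big)\,ds\,dt\le\int_0^{\rho(k)}(Q\wedge b)^2du.$$

The variance $s^2$ of the decoupled sum $\Sigma^*$ therefore satisfies

$$s^2\le2L\int_0^1(D\wedge q)(Q\wedge b)^2du\le2L\int_0^1(R\wedge L)\,Q\,du.$$

By (2.1) and $\Phi\ge1$, we have $\min(R/L,1)\le K\Phi(R)\Phi(L)^{-1/\kappa}$. Hence (1.3) gives

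$$\theta:=\frac{e\,s^2}{(\eta L)^2}\le K\Phi(L)^{-1/\kappa}.$$

The summands of $\Sigma^*$ are at most $\eta L$. Bennett's inequality yields $P\{\Sigma^*\ge y\eta L\}\le(\theta/y)^y\le\theta^y$ for $y\ge1$. For large $L$ we have $\theta\le1/e$, and integration gives

$$E(\Sigma^*-J\eta L)^+\le\eta L\,\theta^J\le KL\,\Phi(L)^{-2}.$$

Together with (3.1) and (3.2), this proves

$$P\{\Omega_1>cL\}\le K\int_{\{R>\eta L\}}Q\,du+K\Phi(L)^{-2}. \tag{3.3}$$

*Summation.* Put $\phi_k=\Phi(2^k)$. By (2.1), it suffices to show that $\sum_k(\phi_{k+1}-\phi_k)P\{\Omega_1>c2^k\}$ is finite. The first term of (3.3) contributes at most $K\int Q\,\Phi(2R/\eta)\,du<\infty$. The second contributes at most $K\sum_k(\phi_k^{-1}-\phi_{k+1}^{-1})<\infty$. This proves (A6), and the last assertion follows from Remark (ii). Q.E.D.

**Theorem 3.** *Assume* (A1), *and let $na_n$ be nondecreasing. Let $\rho$ and $Q$ be any functions as in Section 1 for which* (1.3) *fails. Then there is a scalar system $Y_n=h(X_n,\xi_n)$, with $h$ smooth, which satisfies* (A2), (A4a), (2.2), *$\beta(k)\le\rho(k)$ and $P\{M_0>Q(v)\}\le v$, and for which $\sup_n|X_n|=\infty$ w.p.1.*

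**Proof.** We use a marked version of the classical infinite server queue. Choose $v_0\in(0,1)$ with $\int_0^{v_0}Q\,dv\le3/4$. Take a Poisson process of points $(n,v)$, with $n$ an integer and $0<v<v_0$, having intensity $dv/(3D(v))$ at each $n$. The point $(n,v)$ represents a session of height $Q(v)$, active at times $n-D(v)+1,\dots,n$. Let $\xi_j$ be the greatest height active at time $j$, or zero if no session is active. This sequence is stationary.

The marks of the sessions active at a given time have intensity $dv/3$. Hence $\mu=E\xi_0\le1/4$, and $M(\xi)=\max(1,\xi)$ satisfies $P\{M_0>Q(v)\}\le v$.

A session meeting both $(-\infty,0]$ and $[k,\infty)$ is active at time $0$ and has $D(v)>k$, that is, $v<\rho(k)$. Such a session exists with probability at most $\rho(k)/3$. Deleting all such sessions makes the past and the future independent. It changes the joint law and each of the two marginals by at most $\rho(k)/3$. Thus $\beta(k)\le\rho(k)$, which also implies ergodicity.

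Define

$$h(x,\xi)=\tfrac12\big(\xi-\mu-\tfrac14\tanh x\big).$$

Then $|h|\le M$ and $\bar h(x)=-\frac18\tanh x$. Conditions (A4a) and (2.2) hold with $\ell=1$ and $V=(1+x^2)^{1/2}$.

During a session with mark $v$, we have $h\ge Q(v)/4$ for every $x$. So a point $(n,v)$ with $n\ge D(v)$ forces

$$X_{n+1}-X_{n+1-D(v)}\ge a_nR(v)/4. \tag{3.4}$$

Let $N(t)=\#\{n:ta_n\ge1\}$. If $N=N(t)\ge1$, then $Na_N\le(N+1)a_{N+1}<(N+1)/t$. It follows that $\Phi(t)\le\Phi(1)+N(t)/t$ for all $t>0$. For any $A>0$, the expected number of points with $D(v)\le n\le N(R(v)/A)$ is therefore at least

$$\frac13\int_0^{v_0}\Big[\frac{N(R/A)}{D}-1\Big]dv\ \ge\ \frac13\int_0^{v_0}\Big[\frac QA\big(\Phi(R/A)-\Phi(1)\big)-1\Big]dv=\infty.$$

The divergence follows from (2.1) and the failure of (1.3). Such a point thus exists w.p.1, and (3.4) gives an increment of at least $A/4$. Let $A\to\infty$ through the integers. Q.E.D.

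**Remark.** Under the step conditions of Theorem 3, suppose that $na_n\to\infty$. Then (1.3) fails for $Q=1$ and some $\rho(k)\to0$. Among these steps, those of order $1/n$ are therefore exactly the ones which need no mixing rate. This parallels the failure of short moving averages in ergodic theory [19].

## 4. THE PROJECTED ALGORITHM

Let $G$ be compact and convex. Write $\pi_G$ for the projection onto $G$, and $N_G(x)$ for the outward normal cone. Consider

$$X_{n+1}=\pi_G(X_n+a_nY_n),\qquad X_1\in G. \tag{4.1}$$

**Theorem 4.** *Assume* (A1)–(A3), *and* (A6) *for $M$ and the functions in* (A3). *Then, w.p.1, the limit set of* (4.1) *is invariant for $\dot x\in H(x)-N_G(x)$.*

**Remark.** Condition (A5) is not needed here. By Theorem 2, strong mixing together with (1.3) suffices for (A6).

**Proof.** Since $|X_{n+1}-X_n|\le a_n|Y_n|$, Step 3 again gives limit pairs $(x,w)$ with $\dot w\in H(x)$. For $z\in G$,

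$$|X_{n+1}-z|^2-|X_n-z|^2\le2a_n(X_n-z)'Y_n+a_n^2|Y_n|^2.$$

By (2.4) and $a_nM_n\to0$, the sum of the last terms over a late time interval of fixed length tends to zero. Hence

$$|x(t)-z|^2-|x(s)-z|^2\le2(x(s)-z)'[w(t)-w(s)]+K(t-s)^2,\qquad t>s.$$

Wherever $x$ and $w$ are differentiable, it follows that $(z-x)'(\dot w-\dot x)\le0$ for all $z\in G$. Thus $\dot w-\dot x\in N_G(x)$. The diagonal argument of Step 5 completes the proof. Q.E.D.

## 5. STATE DEPENDENT NOISE IN A STATIONARY ENVIRONMENT

We now add a noise component $\zeta_n$ which responds to the iterates. It is $\mathcal F_n$-measurable and takes values in a Polish space. Let $\mathcal G_n$ be generated by $\mathcal F_n$ and the entire sequence $\{\xi_j\}$. Suppose that, given $\mathcal G_n$, $\zeta_{n+1}$ has law $P(\zeta_n,\cdot\mid X_n,\xi_n)$ and $Y_n$ has mean $g(X_n,\zeta_n,\xi_n)$. Here $P$ and $g$ are Borel, and $|g(x,\zeta,\xi)|\le\ell(x)M(\xi)$.

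As in [1, Section 4], we freeze $x$. Define

$$g_0^n(x,\zeta)=g(x,\zeta,\xi_n),\qquad g_i^n(x,\zeta)=\int P(\zeta,d\tilde\zeta\mid x,\xi_{n-i})\,g_{i-1}^n(x,\tilde\zeta).$$

**A7.** *For each $x$,*

$$o_m(x):=\ell(x)^{-1}E\sup_{\zeta,\tilde\zeta}|g_m^0(x,\zeta)-g_m^0(x,\tilde\zeta)|\to0\qquad\text{as }m\to\infty.$$

**A8.** *For each $x$, $Ed_\delta(x,\xi_0)\to0$ as $\delta\to0$, where*

$$d_\delta(x,\xi)=1\wedge\sup_{\zeta,\ |y-x|<\delta\ell(x)}\Big[\|P(\zeta,\cdot\mid y,\xi)-P(\zeta,\cdot\mid x,\xi)\|_{TV}+\frac{|g(y,\zeta,\xi)-g(x,\zeta,\xi)|}{\ell(x)}\Big].$$

No rate is required in either condition.

The values of $g_{m+1}^0(x,\cdot)$ are averages of those of $g_m^0(x,\cdot)$. By (A7), $g_m^0(x,\zeta)$ therefore has an $L^1$ limit which does not depend on $\zeta$. Let $\bar h(x)$ be the mean of this limit.

**Theorem 5.** *Assume* (A1), (A2), (A7) *and* (A8). *Then $\bar h$ is continuous, and* (A3) *holds with $H=\{\bar h\}$.*

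*Suppose further that the limits in* (A7) *and* (A8) *are uniform in $x$, that* (A4a) *holds, and that $V_x'\bar h\le-2\varepsilon_0$ on $\{V>\lambda_0\}$. If $\beta(k)\le\rho(k)$, $P\{M_0>Q(v)\}\le v$ and* (1.3) *hold, then the conclusions of Theorem 1 hold for $\dot x=\bar h(x)$.*

**Proof.** For $|y-x|<\delta\ell(x)$ and $\delta\le1$, induction gives

$$\sup_\zeta|g_m^0(y,\zeta)-g_m^0(x,\zeta)|\le3\ell(x)M_0\sum_{i=0}^md_\delta(x,\xi_{-i}).$$

By dominated convergence, $E\sup_\zeta p'g_m^0(x,\zeta)$ is continuous in $x$. It decreases to $p'\bar h(x)$ as $m\to\infty$. Thus $p'\bar h$ is upper semicontinuous for every $p$, and $\bar h$ is continuous.

To construct a bracket, scale $p$ so that $|p|\ell(x)\le1$. Let $B=B(x,\delta\ell(x))$ and $b\ge1$. Put $I_n=I\{M_n\le b\}$ and $w_i(\zeta)=I_n\,p'g_i^n(x,\zeta)$. Define

$$\Delta_0=I\{X_n\in B\}\,[I_np'Y_n-w_0(\zeta_n)],$$

$$\Delta_i=I\{X_{n-i}\in B\}\,[w_{i-1}(\zeta_{n-i+1})-w_i(\zeta_{n-i})],\qquad1\le i\le m.$$

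Then $|\Delta_i|\le3b$ and $E[\Delta_i\mid\mathcal G_{n-i}]\le3b\,d_\delta(x,\xi_{n-i})$. This conditional expectation is a function of $X_{n-i}$, $\zeta_{n-i}$ and $\xi_{n-i},\dots,\xi_n$. Hence

$$Z_n=\sum_{i=0}^m\big(\Delta_i-E[\Delta_i\mid\mathcal G_{n-i}]\big)$$

is bounded and $\mathcal F_{n+1}$-measurable, with $E_{n-m}Z_n=0$.

If $X_{n-m},\dots,X_n\in B$, the sum of the $\Delta_i$ telescopes to $I_np'Y_n-w_m(\zeta_{n-m})$. Therefore $p'Y_n\le f_n+Z_n$, where

$$f_n=\sup_\zeta w_m(\zeta)+2M_n(1-I_n)+3b\sum_{i=0}^md_\delta(x,\xi_{n-i}).$$

Finally,

$$Ef_0\le p'\bar h(x)+o_m(x)+3E[M_0;M_0>b]+3b(m+1)Ed_\delta(x,\xi_0).$$

Choose $m$ and $b$ large, and then $\delta$ small. This proves (A3).

Under the uniform hypotheses, these choices do not depend on $x$. Taking $p$ to be a fixed multiple of $V_x(x)$ proves (A4b). Apply Theorems 1 and 2. Q.E.D.

## 6. EXAMPLES

**6a. An adaptive quantizer with a long memory signal.** In [1, Section 5a], a truncated adaptive quantizer is analyzed for a Gauss–Markov model and square summable steps. We consider its logarithmic form, without truncation. Let $x$ be the logarithm of the scale, and put

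$$h(x,\xi)=-b_0x+g(e^{-x}|\xi|).$$

Here $b_0>0$, and $g$ is a nondecreasing step function with finitely many jumps. Let $\{\xi_n\}$ be any nondegenerate stationary Gaussian sequence whose covariances satisfy Berman's condition $c_k\log k\to0$. This includes fractional Gaussian noise of every Hurst index in $(0,1)$.

The noise is ergodic. The function $\bar h$ is continuous and strictly decreasing, with a unique zero $\bar x$. We show that $X_n\to\bar x$ w.p.1 for all steps satisfying (A1), and in particular for $a_n=n^{-\gamma}$ with any $\gamma\in(0,1]$.

Take $\ell=1+|x|$ and $V=\log(1+x^2)$. Then $M$ is constant, and one constant $f$ serves in (A4b), so (A5) holds. Since $\xi_0$ has no atoms, the functions $f$ in (A3) can be chosen bounded and Lipschitz, by slightly enlarging step functions.

The covariance matrix of $(\xi_1,\dots,\xi_L)$ has norm at most $\Lambda_L=\sum_{|k|<L}|c_k|=o(L/\log L)$. Gaussian concentration for Lipschitz functions gives

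$$P\{S_L>L(\mu+\varepsilon)\}\le\exp[-\varepsilon^2L/(K\Lambda_L)].$$

By (3.1), $\Omega_1$ has moments of all orders. So (2.1) gives (A6), and Theorem 1 applies.

**6b. Condition (A5) cannot be omitted.** We construct an ergodic noise and a uniformly Lipschitz $h$, with $\bar h(x)=-x$, for which steps of order $1/n$ give $|X_n|\to\infty$ with positive probability.

Identify $R^2$ with the complex plane. Let $\xi_n=(\Theta_k(n))_{k\ge0}$, where the components are independent stationary chains on $[0,2\pi)$. At each step, $\Theta_k$ is redrawn uniformly with probability $q_k>0$ and is otherwise unchanged. Every finite set of components is mixing, so $\{\xi_n\}$ is ergodic.

Let $\chi$ equal $1$ on $[0,1]$, vanish outside $(-1,2)$, and be linear in between. Define

$$\Theta(s,\xi)=\sum_{k\ge0}\chi\Big(\frac{s}{32\pi}-k\Big)\Theta_k,\qquad h(z,\xi)=-z+2e^{2i\Theta(\log^+|z|,\,\xi)}\,\bar z.$$

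For each $s\ge0$, $\Theta(s,\xi_0)$ is uniform modulo $2\pi$, so $Eh(z,\xi_0)=-z$. Also $\Theta(\cdot,\xi)$ has Lipschitz constant at most $1/8$, so $h$ is uniformly Lipschitz in $z$. Take $\ell=1+|z|$, $V=\log(1+|z|^2)$ and $a_n=1/(n+n_0)$. By Remarks (i) and (ii), all the assumptions except (A5) hold.

Start at $X_1=1$, and first keep the noise fixed at $\xi_1$. Put $s_n=\log|X_n|$ and $d_n=\arg X_n-\Theta(s_n,\xi_1)$, modulo $2\pi$. As long as $s_n\ge0$,

$$X_{n+1}=X_n[1+a_n(2e^{-2id_n}-1)].$$

Let $n_0$ be large and $|d_n|\le\pi/12$. Taking logarithms gives

$$a_n/2\le s_{n+1}-s_n\le2a_n,\qquad|d_{n+1}-d_n+2a_n\sin2d_n|\le a_n.$$

The map $d\mapsto d-2a_n\sin2d$ is odd and increasing, and sends $\pi/12$ to $\pi/12-a_n$. Hence $|d_1|\le\pi/12$ implies $|d_n|\le\pi/12$ and $s_n\ge t_n/2$ for all $n$.

Choose $n_k$ with $t_{n_k}\ge64\pi(k+2)$. From time $n_k$ on, $\Theta_k$ does not enter $h$ along this path. Now choose the $q_k$ so that $\sum q_kn_k<1$. With positive probability, $|d_1|\le\pi/12$ and no $\Theta_k$ is redrawn during $(1,n_k]$. On this event, the actual path equals the one just studied, and $|X_n|\to\infty$.
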